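\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times,parskip}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\es}{\eta^\star}
\newcommand{\vmax}{v_{\max}}
\newcommand{\Loss}{\mathcal{L}_T}

\title{A Short Proof of the Nonparametric Guarantees for\\ Learning Demands in Max-min Fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the guarantees of \citet{K20} for dividing a resource among agents whose
demands must be learned from noisy, nonparametric feedback. We treat both of their tree-based
mechanisms, with their tuning, and obtain their rates for efficiency, fairness, and
strategy-proofness. The original analysis counts the visits through each wrong node of the tree,
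separately for each mechanism and each side of the demand. We replace these counts by one
inequality, which bounds the error in a round by the length of the node at which the round is
recorded, even when contention cuts the allocation short. What remains is to sum geometric series.
As a by-product, we obtain a simpler learner which needs no Lipschitz constant and improves the
dependence on the near-threshold gradient $G$ from $G^{-3/2}$ to $G^{-1}$.

\textbf{Keywords:} Max-min fairness, Online learning, Tree-based bandits, Stochastic root finding
\end{abstract}

\section{Introduction}

Max-min fairness (MMF) divides a resource among agents according to their entitlements and their
stated demands \citep{DKS89}. An agent who runs a service on a shared cluster may know what
performance she needs without knowing how much of the cluster will deliver it.
\citet{K20}, henceforth KSGJS, showed that the mechanism can learn this amount from her feedback.
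Their main results concern their most general model, in which performance is an unknown monotone
Lipschitz function observed with noise. Over $T$ rounds, one mechanism wastes
$\widetilde O(T^{2/3})$ of the resource and is asymptotically fair and strategy-proof. A second
gives up strategy-proofness and attains the rate $\widetilde O(T^{1/2})$ for efficiency and fairness.

In this work, we reprove these two theorems (Sections 3.3.1 and 3.3.2 of KSGJS). We do not revisit
their deterministic and parametric models. The original proof uses twelve lemmas about the tree, in
addition to two appendices of general tools. The difficulty is that MMF may give an agent less than
the learner asked for, so the point observed need not be the point chosen. We show that such a
round is either harmless or satisfies the same error bound as a round without contention. One short
argument then serves both mechanisms and both sides of the demand, and it relies on no outside result.

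The printed theorems and pseudocode of KSGJS contain a few slips, none of which affects the stated
rates. Appendix~\ref{app:compare} lists our corrections. Apart from misprints, the statements
change in two places, and we show by counterexample that both changes are needed.

Section~\ref{sec:setup} sets up the problem and Section~\ref{sec:results} states the mechanisms and
theorems. Appendices~\ref{app:mmf}--\ref{app:main} contain the whole proof. The by-product is proved
in Appendix~\ref{app:tri}, on which nothing else depends.

\subsection*{Related Work}

The model and the two mechanisms are due to KSGJS. So are two ideas that we reuse: shortfalls caused
by contention need not be counted, and exploring one agent at a time limits manipulation.
\citet{B23} built a cluster scheduler which learns from performance feedback, but we know of no other
proof of the two theorems.

The visit counts of KSGJS resemble those in the analysis of tree-based bandits by \citet{BMSS11}.
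Our argument is closer to that of \citet{ALB14}, who control a node through its well-sampled parent,
and to the summation over scales of \citet{KSU08}. In those works the learner observes the point
that it chooses. Our contribution is Lemma~\ref{lem:key}, which makes this approach work for a
threshold and under contention. Describing MMF by a cap for each agent is familiar from the uniform
rule \citep{S91}.

The learner of Section~\ref{sec:tri} combines multiscale tests for monotone functions \citep{D03}
with probes at several interior points of an interval, as in \citet{A11}. For bisection with
sequential tests when there is no contention, see \citet{FHW16} and \citet{YBR25}.

\section{Problem Setup}\label{sec:setup}

\subsection{Max-min Fairness}

A unit resource is shared by $n$ agents with entitlements $e_i>0$ that sum to $1$. Given reported
demands $d_i\ge0$, MMF allocates
\begin{equation}\label{eq:mmf}
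a_i=\min(d_i,\nu e_i),\qquad
\text{where $\nu\in[1,\infty]$ is the largest level for which }\textstyle\sum_i a_i\le1.
\end{equation}
This is the closed form of Algorithm 1 of KSGJS. If the true demands are $d_i^\star$, the \emph{loss}
of an allocation is the smaller of the idle resource and the unmet demand:
\[
\ell=\min\Big(1-\sum_i a_i+\sum_i(a_i-d_i^\star)^+,\ \ \sum_i(d_i^\star-a_i)^+\Big)\le1 .
\]

\subsection{Online Estimation of Demands}

In round $t$, agent $i$ has load $v_{it}$ and receives $a_{it}$, which is $y_{it}=a_{it}/v_{it}$ per
unit of load. Her true demand is $v_{it}\es_i$, where the \emph{unit demand}
$\es_i\in[0,\eta_{\max}]$ is unknown. Her utility is $u_i(y_{it})$, where $u_i$ is non-decreasing,
$L_i$-Lipschitz, and constant beyond $\es_i$. True and reported loads lie in $(0,\vmax]$, with
$\vmax\eta_{\max}\le1$. We choose the unit of load so that $\eta_{\max}=1$.

\textbf{Efficiency} is measured by $\Loss$, the total loss in $T$ rounds when all agents are truthful.

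\textbf{Fairness} to a truthful agent $i$ is measured by $U^e_{iT}-U_{iT}$, where
$U_{iT}=\sum_{t\le T}u_i(y_{it})$ and $U^e_{iT}=\sum_{t\le T}u_i(e_i/v_{it})$. The other agents may
behave arbitrarily.

\textbf{Strategy-proofness} is measured by $U^\pi_{iT}-U_{iT}$. Here $U^\pi_{iT}$ is her total utility
under a policy $\pi$ that may misreport her threshold, loads, and rewards. As in KSGJS, the behaviour
of the others is arbitrary but held fixed. That is, in the two runs they report the same thresholds
and loads, and they give the same answer to the same allocation in the same round.

\subsection{Feedback Model}

Agent $i$ observes the reward $X_{it}=f_i(y_{it})+\xi_{it}$. Given the past and the current
allocation, the noise satisfies $\mathbb{E}\,e^{\lambda\xi_{it}}\le e^{\lambda^2\sigma_{it}^2/2}$ for
all $\lambda\in\mathbb{R}$. The constants $\sigma_{it}\in(0,\sigma]$ form a fixed sequence and are
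revealed with the rewards. The unknown \emph{payoff} $f_i$ is non-decreasing and $L$-Lipschitz on
$[0,1]$, with $L$ known. It satisfies $f_i(\es_i)=\alpha_i$, where $\alpha_i$ is the agent's
\emph{threshold}.

\begin{assumption}\label{asm}
There are $G,\epsilon>0$, unknown to the mechanism, such that for all $i$ and all $x\in[0,1]$,
\[
|f_i(x)-\alpha_i|\ \ge\ G\min(|x-\es_i|,\epsilon).
\]
\end{assumption}

This is the near-threshold gradient condition of KSGJS, with $\epsilon$ their $\epsilon_G$. They
state it for $|x-\es_i|<\epsilon$, and monotonicity gives the rest. Note that $G\le L$.

\section{Mechanisms \& Theoretical Results}\label{sec:results}

Table~\ref{tab} collects the rates. Throughout, $\delta\in(0,1)$ is the allowed failure probability,
and
\[
\beta_t^2=(4+2\log2)\log\frac{n\pi^2t^3}{6\delta},\qquad \tilde t=2^{\lceil\log_2t\rceil}.
\]
Since $t\le\tilde t\le t^2$, we have $\beta_t\le\beta_{\tilde t}\le\sqrt2\,\beta_t$.

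\begin{table}[t]
\centering
\begin{tabular}{llccc}
\toprule
Learner & Mechanism & Efficiency & Fairness & Strategy-proofness\\
\midrule
Tree & 1 (Theorem~\ref{thm:sp}) & $G^{-3/2}n^{4/3}T^{2/3}$ & $n^{1/3}T^{2/3}$ & $n^{-2/3}T^{2/3}$\\
Tree & 2 (Theorem~\ref{thm:nsp}) & $G^{-3/2}nT^{1/2}$ & $G^{-3/2}T^{1/2}$ & --\\
Trisection & 1 (Theorem~\ref{thm:tri}) & $G^{-1}n^{4/3}T^{2/3}$ & $n^{1/3}T^{2/3}$ & $n^{-2/3}T^{2/3}$\\
Trisection & 2 (Theorem~\ref{thm:tri}) & $G^{-1}nT^{1/2}$ & $G^{-1}T^{1/2}$ & --\\
\bottomrule
\end{tabular}
\caption{Leading terms, up to logarithms. The first two rows are the results of KSGJS.}\label{tab}
\end{table}

\subsection{The Tree Learner}

Each agent has her own learner, which sees only her data, so we omit the index $i$. The \emph{nodes}
are the dyadic intervals of $[0,1]$, closed on the left and open on the right except at $1$. A node
$I$ has endpoints $l(I)<r(I)$, length $|I|$, closure $\bar I$, and left and right children $I^-,I^+$.

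The observation from round $s$ has weight $\sigma_s^{-2}$. Let $W_t(I)$ and $\bar f_t(I)$ be the total
weight and the weighted mean reward of the observations assigned to $I$ before round $t$. Call $I$
\emph{full} in round $t$ if
\[
W_t(I)\ge\beta_t^2/(L|I|)^2 .
\]
A \emph{descent} starts at the root and moves to a child for as long as the current node is full. An
observation at $y_t$ is assigned to every node of the descent through the nodes containing $y_t$. We
write $I_t$ for the last node of this descent. An observation at $y_t>1$ lies in no node and is
discarded.

The confidence bounds of a node are
\[
\check f_t(I)=\bar f_t(I)-\frac{\beta_{\tilde t}}{\sqrt{W_t(I)}}-L|I|,\qquad
\hat f_t(I)=\bar f_t(I)+\frac{\beta_{\tilde t}}{\sqrt{W_t(I)}}+L|I|,
\]
or $-\infty$ and $+\infty$ if $W_t(I)=0$. Lower bounds are passed forward in time, from a left child
to its parent, and rightwards along a level. Upper bounds are passed in the mirror image. The result is
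\begin{equation}\label{eq:B}
\begin{aligned}
\check B_t(I)&=\max\big(\{0\}\cup\{\check f_s(J):\ s\le t,\ |J|\le|I|,\ l(J)\le l(I)\}\big),\\
\hat B_t(I)&=\min\big(\{1\}\cup\{\hat f_s(J):\ s\le t,\ |J|\le|I|,\ r(J)\ge r(I)\}\big).
\end{aligned}
\end{equation}
The default values $0$ and $1$ presuppose that $0<\alpha<1$, which we assume as KSGJS do. With
defaults $-\infty$ and $+\infty$, the proofs hold for any $\alpha$. There are two rules for choosing
where to probe.
\begin{itemize}
\item The \emph{cautious descent} moves from $I$ to $I^-$ if $\check B_t(I^+)\ge\alpha$, and to $I^+$
otherwise.
\item The \emph{greedy descent} moves to the child with the larger \emph{score}
$\min(\hat B_t-\alpha,\ \alpha-\check B_t)$, and to $I^+$ in a tie.
\end{itemize}
Under either rule, the \emph{probe} $x_t$ is any point of the last node.

Our bounds involve the following two quantities, in which $C$ is a universal constant:
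\begin{equation}\label{eq:AD}
A_T=C\,\frac{L^{1/2}\sigma\beta_T}{G^{3/2}},\qquad
D_T=C\Big(\frac{L\sigma^2\beta_T^2}{G^3\epsilon^3}+\frac{L^2}{G^2}+\frac{L}{G\epsilon}\Big).
\end{equation}
To return to a general $\eta_{\max}$, replace $\vmax$, $L_i$, $\epsilon$ by $\vmax\eta_{\max}$,
$L_i\eta_{\max}$, $\epsilon_G/\eta_{\max}$.

\subsection{Learning with Asymptotic Strategy-proofness}

\textbf{Mechanism 1} runs in brackets $q=1,2,\dots$. A bracket opens with $n$ \emph{exploration}
rounds, one for each agent. In her round, agent $i$ alone is served. She receives $v_{it}x_{it}$,
where $x_{it}$ comes from her cautious descent, and her reward is recorded. Her estimate
$\hat\eta_{iq}$ is the right endpoint of the last node of that descent. The bracket ends with
$\lfloor5n\sqrt q/6\rfloor$ rounds of MMF on the demands $v_{it}\hat\eta_{iq}$, in which nothing is
recorded.

\begin{theorem}\label{thm:sp}
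Under Assumption~\ref{asm}, with probability at least $1-\delta$, Mechanism 1 satisfies the following
for all $T\ge1$ and all $i$:
\begin{align*}
\Loss&\le3n^{1/3}T^{2/3}+3\vmax A_T\,n^{4/3}T^{2/3}+2\vmax D_T\,n^{5/3}T^{1/3},\\
U^e_{iT}-U_{iT}&\le3L_i\,n^{1/3}T^{2/3}.
\end{align*}
On the same event, $U^\pi_{iT}-U_{iT}\le3L_i\,n^{-2/3}T^{2/3}$ for all policies $\pi$ and all
$T\ge n$. This also holds for $T<n$ if the first probe is taken to be the point $1$.
\end{theorem}

\subsection{Learning without Strategy-proofness}

\textbf{Mechanism 2} allocates the entitlements in round $1$. In each later round it runs MMF on the
demands $v_{it}x_{it}$, where $x_{it}$ comes from agent $i$'s greedy descent. Every reward is recorded
at the point $y_{it}$ actually received, which may be smaller than $x_{it}$.

\begin{theorem}\label{thm:nsp}
Under Assumption~\ref{asm}, with probability at least $1-\delta$, Mechanism 2 satisfies the following
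for all $T\ge1$ and all $i$:
\[
\Loss\le1+n\vmax\big(A_T\sqrt T+D_T\big),\qquad
U^e_{iT}-U_{iT}\le L_i\big(A_T\sqrt T+D_T\big).
\]
\end{theorem}

\subsection{Learning without the Lipschitz Constant}\label{sec:tri}

The \emph{trisection learner} keeps an interval $[\check\eta,\hat\eta]$, initially $[0,1]$, and probes
in pairs. Suppose that a pair begins in round $t$. For each node $I$ with $|I|\ge t^{-2}$ that
contains a recorded point, let $W$ and $\bar f$ be the weight and weighted mean of all recorded
observations in $I$. The learner sets
\[
\hat\eta\leftarrow\min(\hat\eta,r(I))\ \text{ if }\ \bar f-\beta_t/\sqrt W\ge\alpha,\qquad
\check\eta\leftarrow\max(\check\eta,l(I))\ \text{ if }\ \bar f+\beta_t/\sqrt W\le\alpha .
\]
Its next two probes are $(2\check\eta+\hat\eta)/3$ and $(\check\eta+2\hat\eta)/3$. In Mechanism 1, its
estimate is $\hat\eta$.

\begin{theorem}\label{thm:tri}
With the trisection learner in place of the tree learner, Theorems~\ref{thm:sp} and~\ref{thm:nsp} hold
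with
\[
A_T=C\,\frac{\sigma\beta_T}{G},\qquad D_T=C\Big(\frac{\sigma^2\beta_T^2}{G^2\epsilon^2}+1\Big),
\]
even if the payoffs are not Lipschitz.
\end{theorem}

\subsection{Proof Sketch \& Discussion}

Say that an agent is \emph{charged} in a round if she receives all that was requested for her, or at
least her true demand. Uncharged agents can be ignored for both efficiency and fairness. We therefore
need to sum $|y_t-\es|$ over each agent's charged rounds.

In such a round, consider the parent $P$ of $I_t$. It is full, so its confidence interval has length
at most $10L|I_t|$, and this interval contains $f(y_t)$. It also contains $\alpha$. Indeed, a descent
never enters a node whose bounds exclude $\alpha$. If contention moved the observation away from the
probe, then the probe's descent passed through $P$ or to its right, where the lower bound of $P$ is
still in force. Hence $|f(y_t)-\alpha|\le10L|I_t|$.

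A node can be $I_t$ only while it is not full, so the number of such rounds is bounded directly by
the definition of fullness. We never need to know how often a descent passes \emph{through} a node.
This removes the three visit-count lemmas of KSGJS, their gap-dependent confidence events, their
recursion for the scores, and their four-part and six-part decompositions of the loss.

\section{Conclusion}

Both nonparametric theorems of KSGJS follow from one bound on the error of a single round and one
summation over scales. The trisection learner shows that the factor $(L/G)^{1/2}$ in their rates can
be avoided. We have not addressed whether asymptotic strategy-proofness forces a loss of larger order
than $\sqrt T$.

\appendix
\section*{Appendix}

Appendix~\ref{app:mmf} concerns MMF, and Appendix~\ref{app:tools} gives a concentration bound and a
summation. Appendix~\ref{app:main} proves Theorems~\ref{thm:sp} and~\ref{thm:nsp}, and
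Appendix~\ref{app:tri} proves Theorem~\ref{thm:tri}. Appendix~\ref{app:compare} compares our
statements with the printed ones.

\section{Properties of Max-min Fairness}\label{app:mmf}

Recall that agent $i$ is charged if $a_i=d_i$ or $a_i\ge d_i^\star$.

\begin{lemma}\label{lem:mmf}
(a) Under MMF, $a_i=\min(d_i,c_i)$ for a cap $c_i\ge e_i$ that depends only on the demands of the
other agents. (b) The loss is at most $\sum_{i\text{ charged}}|a_i-d_i^\star|$.
\end{lemma}

\begin{proof}
(a) Let $\nu_i\ge1$ solve $\nu_ie_i+\sum_{j\ne i}\min(d_j,\nu_ie_j)=1$, and put $c_i=\nu_ie_i$. The
level $\nu_i$ is feasible in~\eqref{eq:mmf}, so $\nu\ge\nu_i$. Thus $a_i\ge\min(d_i,c_i)$, and the
others receive at least $1-c_i$ in total. The latter gives $a_i\le c_i$, and $a_i\le d_i$ always.

(b) If $\nu=\infty$, then $a=d$, everyone is charged, and $\ell\le\sum_i(d_i^\star-a_i)^+$. Otherwise
$\sum_ia_i=1$, and so $\ell\le\sum_i(a_i-d_i^\star)^+$. Only charged agents contribute to this sum.
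\end{proof}

\section{Two Intermediate Results}\label{app:tools}

Fix a truthful agent and omit her index. A random set $S$ of rounds is \emph{predictable} if whether
$s\in S$ is decided before $X_s$ is drawn. Write $W_S=\sum_{s\in S}\sigma_s^{-2}$ and
$Z_S=\sum_{s\in S}\sigma_s^{-2}\xi_s$. The first lemma is a standard Chernoff bound over a grid of
exponents.

\begin{lemma}\label{lem:conc}
For each $t\ge2$, let at most $2t^2$ predictable subsets of $\{1,\dots,t-1\}$ be given. With
probability at least $1-\delta/n$, for every $t$, each of these sets is empty or satisfies
$|Z_S|<\beta_t\sqrt{W_S}$.
\end{lemma}

\begin{proof}
For a fixed $\lambda$, conditioning round by round gives
$\mathbb{E}\exp(\lambda Z_S-\lambda^2W_S/2)\le1$. Suppose that $S\ne\emptyset$ and
$|Z_S|\ge\beta_t\sqrt{W_S}$. Let $j\in S$ minimise $\sigma_j$, so that $1\le\sigma_j^2W_S\le t$, and
let $k=\lceil\sigma_j^2W_S\rceil$. Take $\lambda=\pm\beta_t\sigma_j/\sqrt k$, with the sign of $Z_S$.
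Then $\theta=|\lambda|\sqrt{W_S}/\beta_t$ lies in $[\frac12,1]$, and
\[
\lambda Z_S-\lambda^2W_S/2\ \ge\ (\theta-\theta^2/2)\beta_t^2\ \ge\ \tfrac38\beta_t^2\ \ge\
2\log\frac{n\pi^2t^3}{6\delta}.
\]
This $\lambda$ is one of at most $2t^2$ deterministic values. By Markov's inequality, a given set
therefore fails with probability at most $2t^2\big(6\delta/(n\pi^2t^3)\big)^2\le3\delta/(4nt^4)$.
Finally, $\sum_{t\ge2}2t^2\cdot3/(4t^4)=\frac32(\pi^2/6-1)<1$.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $\kappa\ge1$. Consider a list of at most $N$ pairs $(z,I)$, where $I$ is a node, $z\in\bar I$, and
$|z-\es|\le\kappa|I|$. Suppose that each node $I$ occurs at most $m+M/|I|^2$ times. Then
\[
\sum|z-\es|\ \le\ 8\kappa^2m+8\kappa^{3/2}\sqrt{MN}.
\]
\end{lemma}

\begin{proof}
The nodes of length $w$ that occur lie within $(\kappa+1)w$ of $\es$, so there are at most
$2\kappa+2\le4\kappa$ of them. Their pairs contribute at most
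\[
\kappa w\min\big(N,\ 4\kappa(m+M/w^2)\big)\ \le\ 4\kappa^2mw+\kappa\min(Nw,\ 4\kappa M/w).
\]
Sum over $w=1,\frac12,\frac14,\dots$, using $\sum_w\min(aw,b/w)\le4\sqrt{ab}$. The last inequality
follows by splitting the sum at $w=\sqrt{b/a}$ into two geometric series.
\end{proof}

\section{Proofs of Theorems~\ref{thm:sp} and~\ref{thm:nsp}}\label{app:main}

\subsection{The Confidence Bounds}

We continue with one truthful agent. A node is not full when it receives its first observation, so a
node with data in round $t$ equals $I_s$ for the round $s<t$ of that observation. For each $s<t$, the
rounds in $[s,t)$ whose observations are assigned to $I_s$ form a predictable set, which we take to be
empty if nothing is recorded in round $s$. Let $\mathcal{E}$ be the event of Lemma~\ref{lem:conc} for
these sets.

The mean $\bar f_t(I)$ is an average of values of $f$ on $I$, plus $Z_S/W_S$. So on $\mathcal{E}$, for
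all $t$ and $I$,
\begin{equation}\label{eq:valid}
\check f_t(I)<f(x)<\hat f_t(I)\qquad\text{for all }x\in\bar I .
\end{equation}
Apply this at the endpoints of the nodes $J$ in~\eqref{eq:B}. Since $f$ is non-decreasing, we get
\begin{equation}\label{eq:sign}
l(I)\le\es\ \Longrightarrow\ \check B_t(I)<\alpha,\qquad\qquad
r(I)\ge\es\ \Longrightarrow\ \hat B_t(I)>\alpha .
\end{equation}

\subsection{The Error in One Round}

\begin{lemma}\label{lem:key}
In an exploration round of the agent in Mechanism 1, let $z_t=r(I_t)$, which is her new estimate. In a
round $t\ge2$ of Mechanism 2 in which she is charged, let $z_t=y_t$. On $\mathcal{E}$,
\[
|f(z_t)-\alpha|\le10L|I_t| ,
\]
and in Mechanism 1 we also have $z_t\ge\es$.
\end{lemma}

\begin{proof}
We omit $t$ from the bounds. Call a node \emph{live} if $\check B<\alpha<\hat B$, that is, if its
score is positive.

\textbf{Step 1: Both descents visit only live nodes.} The root is live by~\eqref{eq:sign}. Let $I$ be
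live, with midpoint $\mu$. By~\eqref{eq:B}, $\check B(I^-)\le\check B(I)<\alpha$ and
$\hat B(I^+)\ge\hat B(I)>\alpha$. By~\eqref{eq:sign}, it follows that $I^-$ is live if $\mu\ge\es$,
and $I^+$ is live if $\mu\le\es$. Some child thus has a positive score, and the greedy descent moves
to a live child.

The cautious descent moves right only if $\check B(I^+)<\alpha$, in which case $I^+$ is live. It moves
left only if $\check B(I^+)\ge\alpha$. Then $\mu>\es$ by~\eqref{eq:sign}, and so $I^-$ is live. In
both cases the right endpoint remains at least $\es$, which proves the last claim of the lemma.

\textbf{Step 2: The confidence interval of the parent contains $\alpha$.} If $I_t$ is the root, the
lemma follows from the Lipschitz condition. Otherwise let $P$ be the parent of $I_t$. As $P$ is full,
\[
\hat f(P)-\check f(P)\le2(\sqrt2+1)L|P|\le10L|I_t| .
\]
By~\eqref{eq:valid}, $f(z_t)$ lies between $\check f(P)$ and $\hat f(P)$. It suffices to show that
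$\alpha$ does too.

If $y_t=x_t$, as is always so in Mechanism 1, then the descent that chose $x_t$ visited $P$. Hence $P$
is live, and $\check f(P)\le\check B(P)<\alpha<\hat B(P)\le\hat f(P)$.

Otherwise $\es\le y_t<x_t$, because the agent is charged. All nodes from the root to $P$ are full, so
the descent that chose $x_t$ either reaches $P$ or branches off this path. As $x_t>y_t$, it can only
branch to the right. In either case it visits a node $J$ with $|J|\ge|P|$ and $l(J)\ge l(P)$. This
node is live, so~\eqref{eq:B} and~\eqref{eq:valid} give
\[
\check f(P)\le\check B(J)<\alpha\le f(y_t)<\hat f(P).\qedhere
\]
\end{proof}

\subsection{The Total Error}

\begin{lemma}\label{lem:total}
For a truthful agent, the following holds for all $T$ with probability at least $1-\delta/n$.
\begin{itemize}
\item[(a)] In Mechanism 1, $\hat\eta_q\ge\es$ for all $q$. If she has been explored $N$ times by round
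$T$, then $\sum_{q\le N}(\hat\eta_q-\es)\le A_T\sqrt N+D_T$.
\item[(b)] In Mechanism 2, the sum of $|y_t-\es|$ over her charged rounds $2\le t\le T$ is at most
$A_T\sqrt T+D_T$.
\end{itemize}
\end{lemma}

\begin{proof}
Work on $\mathcal{E}$. In both parts we must sum $|z_t-\es|$ over at most $N$ rounds $t\le T$ covered
by Lemma~\ref{lem:key}, where $N=T$ in (b). Put $\kappa=10L/G$ and $M=\sigma^2\beta_T^2/L^2$. Whenever
$I_t=I$, the node $I$ is not full and gains weight at least $\sigma^{-2}$. This can happen at most
$1+M/|I|^2$ times by round $T$.

If $\kappa|I_t|<\epsilon$, then Lemma~\ref{lem:key} and Assumption~\ref{asm} give
$|z_t-\es|\le\kappa|I_t|$. By Lemma~\ref{lem:sum}, these rounds contribute at most
$8\kappa^2+8\kappa^{3/2}\sqrt{MN}$. Every other round contributes at most $1$. There are $1/w$ nodes
of length $w$, so the number of such rounds is at most
\[
\sum_{\text{dyadic }w\ge\epsilon/\kappa}\frac1w\Big(1+\frac{M}{w^2}\Big)\le
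\frac{2\kappa}{\epsilon}+\frac{2M\kappa^3}{\epsilon^3}.
\]
The four terms add up to at most $A_T\sqrt N+D_T$ if $C\ge2000$ in~\eqref{eq:AD}.
\end{proof}

With probability at least $1-\delta$, Lemma~\ref{lem:total} holds for all truthful agents at once. The
next two proofs take place on this event and use nothing else about the learner's estimates.

\subsection{Proof of Theorem~\ref{thm:sp}}

Let $Q$ be the number of brackets begun by round $T$. Bracket $q$ has at least $5n\sqrt q/6$ rounds,
so $T\ge\frac{5n}{6}\sum_{q<Q}\sqrt q\ge\frac{5n}{9}(Q-1)^{3/2}$. Therefore
\begin{equation}\label{eq:Q}
Q\le1+\big(9T/(5n)\big)^{2/3}\le3(T/n)^{2/3}\qquad\text{if }T\ge n .
\end{equation}
The number of exploration rounds is at most $\min(T,nQ)$, which is at most $3n^{1/3}T^{2/3}$ for every
$T$.

\textbf{Efficiency:} Each exploration round loses at most $1$, which settles the case $T<n$. In an MMF
round of bracket $q$, a charged agent has $\es_i\le y_{it}\le\hat\eta_{iq}$. By
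Lemma~\ref{lem:mmf}(b), the round loses at most $\vmax\sum_i(\hat\eta_{iq}-\es_i)$. Each bracket has
at most $n\sqrt Q$ such rounds. By Lemma~\ref{lem:total}(a), they lose at most
$\vmax n^2\sqrt Q\,(A_T\sqrt Q+D_T)$ in total. Now apply~\eqref{eq:Q}.

\textbf{Fairness:} In an MMF round, let $c_{it}\ge e_i$ be the cap from Lemma~\ref{lem:mmf}(a). Since
$\hat\eta_{iq}\ge\es_i$, a truthful agent has utility
\begin{equation}\label{eq:cap}
u_i\big(\min(\hat\eta_{iq},\,c_{it}/v_{it})\big)=u_i(c_{it}/v_{it})\ge u_i(e_i/v_{it}).
\end{equation}
She thus falls short only in exploration rounds, and by at most $u_i(\es_i)-u_i(0)\le L_i$ in each.

\textbf{Strategy-proofness:} The estimates of the other agents depend only on their own exploration
rounds. Hence $c_{it}$ is the same under $\pi$ as under truthful reporting. No report obtains more
than the cap, so by~\eqref{eq:cap} agent $i$ gains nothing in an MMF round. She receives nothing while
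another agent is explored. She gains at most $L_i$ in each of her own exploration rounds, so
$U^\pi_{iT}-U_{iT}\le L_iQ$, and~\eqref{eq:Q} gives the claim for $T\ge n$. If $T<n$, she has been
explored at most once. If that probe is $1$, truthfulness already gives her the maximum utility in
that round. \qed

\subsection{Proof of Theorem~\ref{thm:nsp}}

\textbf{Efficiency:} Round $1$ loses at most $1$. By Lemma~\ref{lem:mmf}(b), a later round loses at
most $\vmax\sum_{i\text{ charged}}|y_{it}-\es_i|$. Sum over $t$ and apply Lemma~\ref{lem:total}(b).

\textbf{Fairness:} In round $1$ the agent receives $e_i$. In a round in which she is not charged, she
receives her cap, which is at least $e_i$. In a charged round she falls short by at most
$u_i(\es_i)-u_i(y_{it})\le L_i|y_{it}-\es_i|$. Apply Lemma~\ref{lem:total}(b) again. \qed

\section{Proof of Theorem~\ref{thm:tri}}\label{app:tri}

It suffices to prove Lemma~\ref{lem:total} with the new $A_T$ and $D_T$. Fewer than $2t^2$ nodes have
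length at least $t^{-2}$. For each of them, the rounds before $t$ with a recorded point in the node
form a predictable set. Work on the event of Lemma~\ref{lem:conc} for these sets. If the test for
lowering $\hat\eta$ succeeds on $I$, then $f>\alpha$ somewhere in $I$, so $r(I)>\es$. With the
symmetric statement, this gives $\check\eta\le\es\le\hat\eta$ at all times.

Consider a round up to $T$ with probe $x$ and recorded point $y\le x$, in which the agent is charged
and $\rho=|y-\es|>0$. Let $t$ be the first round of its pair, and let $I\ni y$ be the node with
$\rho/4\le|I|<\rho/2$. The rounds with $|I|<t^{-2}$ contribute at most $2\sum_t4t^{-2}<14$ to the sum
of the $\rho$. So assume that $|I|\ge t^{-2}$.

On $I$, the function $f-\alpha$ has constant sign and magnitude at least $\Delta=G\min(|I|,\epsilon)$.
Suppose that $I$ had weight $W\ge4\beta_T^2/\Delta^2$ in round $t$. Then the test for that sign
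succeeded on $I$. If $y>\es$, this gives $\hat\eta\le r(I)<\es+3\rho/2$, and hence
\[
y\le x\le(\check\eta+2\hat\eta)/3<\es+\rho=y,
\]
a contradiction. If $y<\es$, then $y=x$ because the agent is charged, and the symmetric contradiction
follows.

So $I$ held fewer than $4\sigma^2\beta_T^2/\Delta^2$ observations when the pair began. It is therefore
used at most $2+K/\epsilon^2+K/|I|^2$ times, where $K=4\sigma^2\beta_T^2/G^2$. By Lemma~\ref{lem:sum}
with $\kappa=4$, any $N$ charged rounds up to $T$ satisfy
\begin{equation}\label{eq:tri}
\sum\rho\le14+128(2+K/\epsilon^2)+64\sqrt{KN}.
\end{equation}
This proves (b). In Mechanism 1, each of the agent's exploration rounds has $y=x$ and is thus charged.
The two probes of a pair are $(\hat\eta-\check\eta)/3$ apart, so $\hat\eta-\es$ is at most three times
the sum of their distances from $\es$. Each pair serves two brackets, and an unfinished pair adds at
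most $1$. Hence $\sum_{q\le N}(\hat\eta_q-\es)\le1+6\sum\rho$, and~\eqref{eq:tri} proves (a). \qed

\section{Comparison with the Printed Statements}\label{app:compare}

\textbf{The learner.} KSGJS store a finite tree and expand a leaf once it is full. Stopping at a leaf
is therefore a special case of stopping at a node that is not full. Their pseudocode for the cautious
descent moves left in both branches, and their recording loop omits the last node. In both places we
use the rule that their proofs use.

Formula~\eqref{eq:B} is what their refresh routine computes when it is run in every round. Their
displayed recursion and their incremental update omit some of these propagations. Their proof uses all
of them in every round (see the first lemma of their Appendix E.5 and the remark after it), so we
take~\eqref{eq:B} as the definition. We make no claim about an implementation that omits them.

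\textbf{Misprints.} Some printed lower-order terms carry factors of $\vmax$ or $\eta_{\max}$ that are
not invariant under a change of the unit of load. In particular, the fairness bound of their
Section 3.3.2 has $\vmax$ in two terms where its proof gives $\eta_{\max}$. A plus sign is also missing
from the loss bound of their Section 3.3.1. Once these are corrected, Theorems~\ref{thm:sp}
and~\ref{thm:nsp} imply the printed bounds, with the two exceptions below.

\textbf{Strategy-proofness for $T<n$.} KSGJS state this bound for all $T\ge1$ and arbitrary probes.
Suppose that agent $1$ has $u_1(y)=\min(y,1)$, load $\frac12$, and first probe $\frac12$. By reporting
load $1$, she gains $\frac12$ in round $1$. This exceeds $3n^{-2/3}$ when $n\ge15$, so a proviso is
needed.

\textbf{The term $L/(G\epsilon)$.} In their Section 3.3.2, the additive constant is printed with $L/G$
in place of $L/(G\epsilon)$. Their proof yields $L/(G\epsilon)$, as does their Section 3.3.1. The
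following example shows that the tree learner needs this term. The trisection learner does not, by
Theorem~\ref{thm:tri}.

Let $\epsilon=2^{-H-3}$ and $T=2^{H+1}-1$. Take two agents with unit loads, $e_2=\epsilon$, thresholds
$\frac12$, and
\[
f_1(x)=\tfrac12+\tfrac14\min(x-\epsilon,\epsilon),\qquad f_2(x)=\tfrac14(1+x).
\]
Then $L=G=\frac14$, $\es_1=\epsilon$, and $\es_2=1$. Let the noise be zero, let $\sigma_{it}=\sigma$
with $\sigma\beta_{2T}\le\epsilon^2$, and run Mechanism 2 with probes at midpoints. Up to depth $H$,
one observation fills a node, and every probe of agent $1$ is granted. All her rewards equal
$\frac12+\gamma$, where $\gamma=\epsilon/4$.

We claim that her descents sweep each level from right to left. Suppose that in round $2^h+j$, with
$1\le j\le2^h$, the nodes with data are those of depth less than $h$ and the $j$ rightmost nodes of
depth $h$. Let the latter cover $[p,1]$. Their confidence intervals have had the same half-width
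$w=2^{-h}/4+\sigma\beta_{2^{h+1}}$ throughout, while those of shallower nodes have half-width at least
$w+2\gamma$. By~\eqref{eq:B}, a node of depth at most $h$ has score $w-\gamma$ if it lies in $[p,1]$,
and $w+\gamma$ otherwise. Deeper nodes have score $\frac12$. Ties go right, so the descent ends at the
node of depth $h$ just left of $p$, or, if $p=0$, at the rightmost node of depth $h+1$. The claim
follows by induction.

Her allocations in rounds $2,\dots,T$ thus average $\frac12$. Each round loses at least
$a_{1t}-\epsilon$, since agent $2$ has unmet demand at least $a_{1t}$. Hence
$\Loss\ge(T-1)(\frac12-\epsilon)$, which is of order $1/\epsilon$. The printed bound stays bounded as
$H\to\infty$.

\end{document}
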